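# THE BEST WEIGHTS FOR A HYBRID CG METHOD WITH EXACT LINE SEARCHES ARE EXPONENTIALLY HARD TO FIND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many rules have been proposed for the weights in convex combinations of conjugate gradient parameters. We prove lower bounds on the cost of finding the best weights for the Dai-Yuan, conjugate-descent and Hestenes-Stiefel combination. Line searches are exact, the dimension $n$ is fixed, the Hessian is arbitrarily close to the identity, and the minimizer is known in advance. For $n\ge7$ we embed Brouwer's fixed point problem in functions on which suitable weights give termination in $n$ steps. Every deterministic procedure that finds parameters, even arbitrary real ones, with error at most $\varepsilon$ after $n$ steps needs $\Omega(\varepsilon^{3-\lceil n/2\rceil}/\log(1/\varepsilon))$ evaluations and line searches in the worst case. A grid search uses $O(\varepsilon^{1-n})$. For the hybrid method with Powell's restart and $n\ge4$, we also allow any number of steps. A weight rule using at most $\varepsilon^{-(n-3)/2}$ evaluations and line searches needs $\Omega(\log(1/\varepsilon))$ steps on some function that the best weights minimize in $n$ steps.

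**Mathematics Subject Classification.** 65K05, 90C25, 90C60.

**Keywords.** Hybrid conjugate gradient method, finite termination, oracle complexity, Brouwer fixed point.

## 1. Introduction

We study the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1}$$

where $f$ is smooth and strongly convex with minimizer $x^*$. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{2}$$

The Hestenes-Stiefel [12], conjugate-descent [10] and Dai-Yuan [7] parameters are

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{CD}=\frac{\|g_{k+1}\|^2}{-d_k^Tg_k},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

Hybrid methods average such formulas. Andrei [2] weights HS and DY so as to imitate the Newton direction, and Djordjević [9] combines the Liu-Storey and CD parameters. Hallal, Belloufi and Sellami [11] use

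$$\beta_k=\lambda_k\beta_k^{DY}+\theta_k\beta_k^{CD}+(1-\lambda_k-\theta_k)\beta_k^{HS}\tag{3}$$

with Powell's restart test [18]. They impose the Dai-Liao conjugacy condition [6], which is one equation for two weights, and they set $\theta_k=0.25$ in their experiments. This leaves two questions. What can the best weights achieve, and can any affordable rule come close to them?

On quadratics, with exact line searches, all these methods terminate in $n$ steps [12]. Modified methods keep finite termination on nonlinear scalings of quadratics [3] and on conic functions [14]. Instance-dependent optimal coefficients for other first-order schemes are studied in [1, 15]. Slow examples are known for particular CG formulas [5, 8, 17], but they do not exclude a better formula. The classical oracle bounds [16] rely on the minimizer being unknown. They say nothing about a rule that may spend enough evaluations to locate it.

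We prove lower bounds for rules that know $x^*$ and may explore $f$ anywhere before choosing a parameter. Line searches are exact and $n$ is fixed. The condition number is arbitrarily close to one, and no uniform bound on third derivatives is assumed.

* For $n\ge7$, the deterministic cost of finding real parameters whose $n$-step error is within $\varepsilon$ of the best is $\varepsilon^{-\Theta(n)}$ (Theorems 4.5 and 4.6). The lower bound holds on functions for which convex weights in (3) give $x_n=x^*$. By comparison, solving (1) to accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ evaluations.
* For $n\ge4$, a rule that spends $Q$ evaluations and line searches on the weights of the restarted method (3) cannot guarantee an $N$-step error below $c(Q+1)^{-1/(n-3)}\rho^{2N}$, where $c,\rho>0$ are constants. Again this holds on functions for which the best weights give $x_n=x^*$ (Theorem 5.1).

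The first bound is a reduction from Brouwer's problem, whose query complexity is due to Hirsch, Papadimitriou and Vavasis [13] and to Chen and Deng [4]. We build a function with exactly one run that terminates in $n$ steps. If the gradient at the middle iterate is tilted slightly, that iterate must move much further for the run still to terminate. Letting the tilt depend on the iterate turns termination into a fixed point equation.

Section 2 defines the method and the cost model. Section 3 constructs the test functions. Sections 4 and 5 prove the two results, and Section 6 concludes.

## 2. The hybrid method with free weights

Fix $0<\eta\le1/21$. Let $\mathcal F_\eta$ be the set of $f\in C^\infty(\mathbb R^n)$ with $\|\nabla^2f(x)-I\|\le\eta$ for all $x$.

A *run* is a sequence (2) with $x_0=0$ and arbitrary real $\beta_k$, in which $x_{k+1}$ minimizes $f$ on the line $\ell_k=x_k+\mathbb Rd_k$. If $g_k=0$, the run stops and all later iterates equal $x^*$.

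Every run has $g_{k+1}^Td_k=0$, and hence the sufficient descent property $g_k^Td_k=-\|g_k\|^2$. Also,

$$f(x_k)-f(x_{k+1})\ge\frac{1-\eta}{2}\alpha_k^2\|d_k\|^2\ge\frac{1-\eta}{2(1+\eta)}\alpha_k|g_k^Td_k|\ge\frac5{11}\alpha_k|g_k^Td_k|.$$

So the steps satisfy the strong Wolfe conditions for all constants allowed in [11]. The DY and CD values coincide, and (3) becomes

$$\beta_k=\frac{\|g_{k+1}\|^2-\mu_k\,g_{k+1}^Tg_k}{\|g_k\|^2},\qquad \mu_k=1-\lambda_k-\theta_k\in[0,1].\tag{4}$$

The following is the method of [11] with exact line searches and free weights.

**Algorithm 1**

Step 1: Set $x_0=0$, $d_0=-g_0$ and $k=0$.

Step 2: Stop if $g_k=0$. Otherwise let $x_{k+1}$ minimize $f$ on $\ell_k$.

Step 3: If $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2$, restart with $\beta_k=0$. Otherwise choose $\lambda_k,\theta_k\ge0$ with $\lambda_k+\theta_k\le1$ and use (4).

Step 4: Form $d_{k+1}$ by (2), increase $k$ and return to Step 2.

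A *procedure* is given $x^*$, makes adaptive *calls*, and returns parameters or weights. A call returns either the value and gradient of $f$ at a chosen point, or the minimizer of $f$ on a chosen line. All other computation is free. Each formula mentioned above, including the weight rule of [11], is a procedure with two calls per step.

## 3. The test functions

Let $e_1,\dots,e_n$ be the standard basis and $E_k=\operatorname{span}(e_1,\dots,e_k)$. Balls $B(c,r)$ are closed. We write $\chi$ for a fixed smooth cutoff with $\chi(w)=1$ for $\|w\|\le1/2$ and $\chi(w)=0$ for $\|w\|\ge1$.

Our basic functions have spherical level sets with moving centres.

**Lemma 3.1.** *Let $c_0,\dots,c_J\in\mathbb R^n$ and $R_1,\dots,R_J>0$ satisfy $R_{k+1}\le R_k/4$ and $\|c_k-c_{k-1}\|\le\zeta R_k$, where $\zeta$ is sufficiently small. Put $R_0=\infty$ and $R_{J+1}=0$. There is a smooth function $f_0=r(x)^2/2$, with minimizer $c_J$ and $\nabla^2f_0=I+O(\zeta)$, such that:*

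1. *The set $\{x:r(x)\le r\}$ is a ball $B(c(r),r)$, and $\nabla f_0(x)$ is a positive multiple of $x-c(r(x))$.*
2. *We have $c(r)=c_k$ for $2R_{k+1}\le r\le R_k$, and $c(r)\in[c_{k-1},c_k]$ for $R_k\le r\le2R_k$.*

*In particular, $\nabla f_0(x)=x-c_k$ on the shell $S_k=\{x:2R_{k+1}<\|x-c_k\|<R_k\}$, and these shells are disjoint.*

*Proof.* Define $c(r)$ as in 2, using a fixed smooth step function of $r/R_k$ on $[R_k,2R_k]$. Then $\|c'\|+r\|c''\|=O(\zeta)$. So $r-\|x-c(r)\|$ is strictly increasing in $r\ge0$ and has a unique zero $r(x)$.

Near $c_J$ we have $f_0=\|x-c_J\|^2/2$. Elsewhere the implicit function theorem gives smoothness and

$$\nabla f_0(x)=\frac{x-c(r)}{1+u^Tc'(r)},\qquad u=\frac{x-c(r)}r.$$

The numerator has norm $r$ and derivative $I+O(\zeta)$. The denominator is $1+O(\zeta)$ and has gradient $O(\zeta/r)$. This gives the Hessian bound. □

### The reference run

From now on $\rho>0$ is sufficiently small in terms of $n$ and $\eta$. In the estimates in powers of $\rho$, the constants in $O(\cdot)$ depend only on $n$.

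Let $3\le K\le n$. Let $\nu_0=e_1,\nu_1,\dots,\nu_{K-1}$ be unit vectors with

$$\nu_k\in E_{k+1},\qquad \nu_k^Te_{k+1}\ge1/\sqrt2,\qquad \nu_k\perp\nu_{k-1},\nu_{k-2}.\tag{5}$$

Vectors with negative index are zero. Fix $0\le\gamma\le\rho$ and $\bar\alpha=1+3\rho$. Starting from $\bar x_0=0$ and $\bar d_0=-\bar g_0=e_1$, define for $1\le k<K$

$$\bar x_k=\bar x_{k-1}+\bar\alpha\bar d_{k-1},\qquad \bar g_k=-\rho^k(P_k\nu_k+\gamma v_k),\qquad \bar d_k=-\bar g_k+\bar\beta_{k-1}\bar d_{k-1}.$$

Here:

* $P_k$ is the orthogonal projector onto $\operatorname{span}(\bar d_{k-1},\bar d_{k-2})^\perp$;
* $v_1=0$, and for $k\ge2$, $v_k$ is the normalized component of $\bar d_{k-2}$ orthogonal to $\bar d_{k-1}$;
* $\bar\beta_{k-1}$ is given by (4) with $\mu_{k-1}=1/2$.

Then $\bar g_k\perp\bar d_{k-1}$. For $k\ge2$ we have $\bar g_k^T\bar g_{k-1}=-\gamma\rho^k\bar\beta_{k-2}v_k^T\bar d_{k-2}$. Induction gives

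$$\bar g_k=-\rho^k(\nu_k+O(\rho)),\qquad \bar d_k=\rho^k(\nu_k+O(\rho)),\qquad \bar\beta_k=\rho^2(1+O(\rho)),\tag{6}$$

$$\bar g_1^T\bar g_0=0,\qquad \bar g_k^T\bar g_{k-1}=-\gamma\rho^{2k}(1+O(\rho))\quad(k\ge2).\tag{7}$$

Put $c_k=\bar x_k-\bar g_k$ and $R_k=\rho^{k-1/2}$, the latter for $k\ge1$. Then $\bar x_k\in E_k$, $c_k\in E_{k+1}$, and

$$\operatorname{dist}(c_k,E_k)>\rho^k/2,\qquad c_{k+1}-c_k=\rho^{k+1}\big(\nu_{k+1}+3\nu_k+\nu_{k-1}+O(\rho)\big).\tag{8}$$

These data satisfy Lemma 3.1 with $\zeta=O(\sqrt\rho)$, and $\bar x_k\in S_k$. Write $\bar\ell_k=\bar x_k+\mathbb R\bar d_k$.

### The model run

Take centres $\hat c=(\hat c_1,\dots,\hat c_{K-1})$ in $E_K$ near $c=(c_1,\dots,c_{K-1})$, and take $\beta\in\mathbb R^{K-1}$. The *model run* starts from $x_0=0$, $d_0=e_1$ and $\hat c_0=c_0$. For $1\le k<K$, its iterate $x_k$ is the orthogonal projection of $\hat c_k$ on $\ell_{k-1}$, and (2) is used with $g_k=x_k-\hat c_k$.

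The model run depends smoothly on $(\hat c,\beta)$ and equals the reference run at $(c,\bar\beta)$. It is a true run of any $f\in\mathcal F_\eta$ with $\nabla f(x_k)=x_k-\hat c_k$ for all $k$.

If $\gamma>0$ and $k\ge1$, then by (7) $\bar\beta_k$ lies strictly between the DY and HS values. The restart test also fails strictly along the reference run. Continuity gives the following property.

**(P)** *Let $\gamma>0$. If $(\hat c,\beta)$ is near $(c,\bar\beta)$, with $\hat c_1=c_1$ and $\beta_0=\bar\beta_0$, then the parameters of the model run arise from admissible weights in Algorithm 1, without a restart.*

We next aim the last line at a given point. Let $\bar q_K=\bar x_{K-1}+\tau_K\bar d_{K-1}$ for some real $\tau_K$. Define backwards, for $1\le k<K$,

$$\tau_k=\bar\alpha-\frac{\tau_{k+1}\bar\beta_{k-1}}{\tau_{k+1}-1},\qquad \bar q_k=\bar x_{k-1}+\tau_k\bar d_{k-1}=\frac{\tau_{k+1}c_k-\bar q_{k+1}}{\tau_{k+1}-1}.\tag{9}$$

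The last equality follows from $\bar d_k=c_k-\bar x_k+\bar\beta_{k-1}\bar d_{k-1}$. By (6),

$$\tau_{k+1}\ge1+\tfrac52\rho\quad\Longrightarrow\quad 1+\tfrac52\rho\le\tau_k\le1+3\rho.\tag{10}$$

**Lemma 3.2.** *Suppose that no $\tau_k$ equals $0$ or $1$. There is a smooth map $\mathcal B(\hat c,q)$, defined for $\hat c$ near $c$ and $q\in E_K$ near $\bar q_K$, such that the last line $\ell_{K-1}$ of the model run contains $q$ if and only if $\beta=\mathcal B(\hat c,q)$.*

*Proof.* By (8), the vectors $\hat c_0,\dots,\hat c_{K-1}$ are independent. Put $\hat E_k=\operatorname{span}(\hat c_0,\dots,\hat c_{k-1})$. Then $\ell_{k-1}\subset\hat E_k$. The plane through $\ell_{k-1}$ and $\hat c_k$ contains $\ell_k$ and meets $\hat E_k$ exactly in $\ell_{k-1}$.

Set $q_K=q$. Let $q_k$ be the point where the line through $\hat c_k$ and $q_{k+1}$ meets $\hat E_k$. At the reference data this point is $\bar q_k$. The intersection is transversal in $\hat E_{k+1}$ because $\tau_{k+1}\ne1$. So $q_k$ is smooth in $(\hat c,q)$.

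If $q_{k+1}\in\ell_k$, then $q_k\in\ell_{k-1}$. Hence $q\in\ell_{K-1}$ if and only if $q_{k+1}\in\ell_k$ for every $k$.

We solve these conditions forwards, starting from $q_1\in\hat E_1=\ell_0$. If $q_k\in\ell_{k-1}$, then $q_{k+1}$ lies in the plane above. So

$$q_{k+1}-x_k=a(\hat c_k-x_k)+b\,d_{k-1},$$

with smooth coefficients and $a$ near $\tau_{k+1}\ne0$. Thus $q_{k+1}\in\ell_k$ if and only if $\beta_{k-1}=b/a$. □

## 4. The cost of termination in $n$ steps

Let $n\ge7$, $K=n$, $\gamma=\rho$ and $p=\lceil n/2\rceil$. Take $\nu_k=e_{k+1}$, except that

$$\nu_{p-1+i}=(e_{p+i}+e_i)/\sqrt2\qquad(1\le i\le p-1).\tag{11}$$

Then (5) holds. Put $\tau_n=\bar\alpha$ and $x^*=c_n=\bar q_n$. The second formula in (8) then holds also for $k=n-1$, with $\nu_n=0$. By (10), every $\tau_k$ lies in $[1+\frac52\rho,1+3\rho]$.

Let $f_0$ be given by Lemma 3.1 for $c_0,\dots,c_n$ and $R_k=\rho^{k-1/2}$. We first control all real parameters at once.

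**Lemma 4.1.** *For every $a>0$ there is $b>0$ with the following property. If $f\in\mathcal F_\eta$, $\sup\|\nabla f-\nabla f_0\|\le b$, and a run of $f$ has $\|x_n-x^*\|\le b$, then $\|x_k-\bar x_k\|<a$ for all $k<n$.*

*Proof.* Take a sequence of such functions and runs with $b\to0$. The iterates are bounded, by descent and strong convexity. Pass to a subsequence along which the iterates and unit directions converge, and denote the limit points and lines by $x_k$ and $\ell_k$. It suffices to show that $x_k=\bar x_k$ for $k<n$.

We have $\ell_0=E_1$. Suppose that $\ell_{k-1}\subset E_k$, where $k<n$. The point $x_k$ minimizes $f_0$ on $\ell_{k-1}$. By (8), the sublevel set $B(c_k,\rho^k/2)$ misses $E_k$, so $r(x_k)>\rho^k/2$. Hence the limit gradient is nonzero, and the runs eventually do not stop at step $k$. Moreover $\tilde c_k=c(r(x_k))$ lies on the polygonal path $c_0,\dots,c_k$.

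The limit gradient is orthogonal to $\ell_{k-1}$. Passing to the limit in (2) therefore shows that $\ell_k$ lies in the plane $\Pi_k$ through $\ell_{k-1}$ and $\tilde c_k$. In particular $\ell_k\subset E_{k+1}$, and these facts hold for all $1\le k<n$.

We now show backwards that $\bar q_{k+1}\in\ell_k$. This holds for $k=n-1$. Suppose it holds for some $k\ge1$. Since $\bar q_{k+1}\notin E_k$, also $\tilde c_k\notin E_k$. So $\tilde c_k=(1-s)c_{k-1}+sc_k$ with $0<s\le1$. With $\tau=\tau_{k+1}>1$, formula (9) gives

$$q:=\frac{\tau\tilde c_k-s\bar q_{k+1}}{\tau-s}=\frac{\tau(1-s)c_{k-1}+s(\tau-1)\bar q_k}{\tau-s}.$$

The first expression lies in $\Pi_k$ and the second in $E_k$, so $q\in\ell_{k-1}$. The second is a convex combination of two points within $O(\rho^k)$ of $c_k$. Thus $q\in B(c_k,R_k)$, and $r(x_k)\le r(q)\le R_k$. It follows that $s=1$ and $\bar q_k=q\in\ell_{k-1}$.

Finally, if $\ell_{k-1}=\bar\ell_{k-1}$, then $x_k=\bar x_k$. So $\ell_k$ contains the distinct points $\bar x_k$ and $\bar q_{k+1}$, and it equals $\bar\ell_k$. Induction completes the proof. □

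Now move only the middle centre. Put $\hat c_p=c_p+z$ with $z\in Z_1=\operatorname{span}(e_{p+1},\dots,e_{2p-1})$. Let $G(z,q)\in E_p$ be the iterate $x_p$ of the model run with $\beta=\mathcal B(\hat c,q)$.

**Lemma 4.2.** *We have $\|D_zG(0,x^*)z\|\ge\|z\|/(7\rho)$ for $z\in Z_1$. Moreover, $Z_1$ has a subspace $Z$ of dimension $m=p-2$ such that $\mathcal B(\hat c,x^*)$ has first component $\bar\beta_0$ for all small $z\in Z$.*

*Proof.* We use the points $q_k$ from the proof of Lemma 3.2.

*Step 1: dependence of $x_p$ on $q_p$.* Since $z\perp E_p$, the points $c_p+z$ and $c_p$ have the same projection on $\ell_{p-1}$. So $x_k=X_k(q_k)$ for $k\le p$, with maps $X_k$ that are defined near $\bar q_k$ in $E_k$ and do not depend on $z$. Namely, $X_1=\bar x_1$, and $X_k(q)$ is the projection of $c_k$ on the line through $q$ and $X_{k-1}(\pi_kq)$. Here $\pi_k$ is the central projection from $c_{k-1}$ onto $E_{k-1}$.

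The map $\pi_k$ sends points of $\bar\ell_{k-1}$ to $\bar\ell_{k-2}$. By induction, $X_k$ is constant along $\bar\ell_{k-1}$.

All derivatives below are taken at the reference data. The derivative $D\pi_k$ is $-(\tau_k-1)^{-1}$ times the linear projection onto $E_{k-1}$ along

$$\bar q_k-c_{k-1}=\rho^k(\omega e_k+e_{k-1}+O(\rho)),\qquad \omega=(\tau_k-1)/\rho\ge5/2.$$

That projection has norm $\sqrt{1+\omega^{-2}}+O(\rho)\le1.1$. So $\|D\pi_k\|\le0.45/\rho$.

Write $X_k(q)=sq+(1-s)X_{k-1}(\pi_kq)$ with $s=s(q)$. The reference value of $s$ is $\bar s=\bar\alpha/\tau_k\in[1,1+\rho/2]$. Let $N_k$ be the orthogonal projector onto $\bar d_{k-1}^\perp$. Differentiation gives, on $E_k$,

$$N_kDX_k=\bar sN_k-(\bar s-1)N_k\,DX_{k-1}D\pi_k.\tag{12}$$

We claim that $\|DX_k\|\le2$ for $k<p$. This is clear for $k=1$. If it holds for $k-1$, the last term in (12) has norm at most $0.45$. Differentiating $(X_k(q)-c_k)^T(q-X_{k-1}(\pi_kq))=0$ in a direction $v\in E_k$ gives

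$$\tau_k\bar d_{k-1}^TDX_kv=-\bar g_k^T(v-DX_{k-1}D\pi_kv).$$

For $k<p$, the component of $\bar g_k$ in $E_k$ is $O(\rho^{k+1})$. So the component of $DX_kv$ along $\bar d_{k-1}$ is $O(\rho)\|v\|$. Hence $\|DX_k\|\le1.45+O(\rho)$, which proves the claim.

Apply (12) with $k=p$ to $N_pv$, and use $DX_p\bar d_{p-1}=0$. We obtain

$$\|DX_pv\|\ge\tfrac12\|N_pv\|\qquad(v\in E_p).\tag{13}$$

*Step 2: dependence of $q_p$ on $z$.* For $q=x^*$, the point $q_p$ is an affine combination of $c_p+z,c_{p+1},\dots,c_n$ with smooth coefficients. At $z=0$ the first coefficient is $\kappa=\tau_{p+1}/(\tau_{p+1}-1)\ge1/(3\rho)$. The derivative $\dot q_p\in E_p$ in the direction $z$ therefore satisfies

$$\dot q_p-\kappa z\in W:=\operatorname{span}\{c_{j+1}-c_j:p\le j<n\}.$$

By (8), these generators, after scaling, are within $O(\rho)$ of the vectors $\nu_{j+1}+3\nu_j+\nu_{j-1}$. Let $W_0$ be the span of the latter vectors.

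The tridiagonal matrix with entries $(1,3,1)$ is invertible, and $\nu_{p-1}=e_p$. So $\nu_j\in W_0+\mathbb Re_p$ for $p\le j<n$. Consequently $\mathbb R^n=E_p\oplus W_0$. By (11), the projection onto $E_p$ along $W_0$ sends $e_{p+i}$ to $-e_i$ plus a multiple of $e_p$, for $1\le i<p$.

Also, $N_p$ is within $O(\rho)$ of the projector onto $e_p^\perp$. Hence $\|N_p\dot q_p\|=\kappa(1+O(\rho))\|z\|$. With (13), this proves the first assertion.

*Step 3: the first parameter.* Let $H$ be the affine hull of $\bar\ell_1,c_2,\dots,c_{n-1}$. By (8), it is a hyperplane and $H\cap E_2=\bar\ell_1$. It contains every $\bar\ell_k$ with $k\ge1$, and so it contains $x^*$.

Choose $Z\subset Z_1$ of dimension $p-2$ and parallel to $H$. For small $z\in Z$, the points $q_n,\dots,q_2$ all lie in $H$. Thus $q_2\in\bar\ell_1$, which gives $\beta_0=\bar\beta_0$. □

We use the following published result, which sharpens the bound of [13].

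**Lemma 4.3** (Chen and Deng [4]). *For each $m\ge2$ there are $M,c>0$ such that the following holds for all sufficiently small $\varepsilon>0$. A deterministic algorithm that finds a point $a$ with $\|T(a)-a\|\le\varepsilon$ for every $M$-Lipschitz map $T:[0,1]^m\to[0,1]^m$ must evaluate some such map at least $c\,\varepsilon^{-(m-1)}$ times.*

The next lemma stores $T$ in the normal derivative of a scalar function. It is a dyadic form of Whitney's extension method [19].

**Lemma 4.4.** *For such a map $T$ and $0<\varepsilon<1/2$, there are smooth maps $\tilde T:\mathbb R^m\to[0,1]^m$ and $\varphi:\mathbb R^m\times\mathbb R^m\to\mathbb R$ with the following properties, where $C$ depends only on $m$ and $M$.*

1. *$\tilde T$ is $C$-Lipschitz, and $\|\tilde T-T\|\le C\varepsilon$ on the cube.*
2. *$\varphi(a,0)=0$ and $\nabla_w\varphi(a,0)=\tilde T(a)$. The function $\varphi$ and its first two derivatives are bounded by $C$.*
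3. *The value and gradient of $\varphi$ at a point are determined by $C$ values of $T$. Its restriction to a set of diameter $\varepsilon$ is determined by $C\log(1/\varepsilon)$ values.*

*Proof.* Extend $T$ to $\mathbb R^m$ by composing with the projection onto the cube. Fix a smooth $\psi\ge0$ of compact support whose integer translates sum to one. Put $T_{-1}=0$ and

$$T_i(a)=\sum_{j\in\mathbb Z^m}\psi(2^ia-j)\,T(2^{-i}j)\qquad(i\ge0).$$

The derivatives of the translates sum to zero, and $T$ is Lipschitz. So $\|T_i-T\|\le C2^{-i}$, $\|DT_i\|\le C$ and $\|D^2T_i\|\le C2^i$.

Let $L=\lceil\log_2(1/\varepsilon)\rceil$, $\tilde T=T_L$, and

$$\varphi(a,w)=\sum_{i=0}^L\chi(2^iw)\,w^T\big(T_i(a)-T_{i-1}(a)\big).$$

This function vanishes for $\|w\|\ge1$ and equals $w^T\tilde T(a)$ for $\|w\|\le2^{-L-1}$. For $2^{-i-1}\le\|w\|\le2^{-i}$ with $0\le i\le L$, it equals

$$w^TT_{i-1}(a)+\chi(2^iw)\,w^T\big(T_i(a)-T_{i-1}(a)\big).$$

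The product rule now gives the bounds in 2. Only two levels $i$ matter at any one point. On a set of diameter $\varepsilon$, each level involves boundedly many values of $T$. This proves 3. □

**Theorem 4.5.** *Let $n\ge7$ and $0<\eta\le1/21$. There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, some family of functions in $\mathcal F_\eta$, with a common minimizer $x^*$ and $\|g_0\|=1$, has the following properties.*

1. *For each function in the family, suitable weights make Algorithm 1 reach $x_n=x^*$ without a restart.*
2. *Suppose that a deterministic procedure returns, for each function in the family, real parameters $\beta_0,\dots,\beta_{n-2}$ whose run has $\|x_n-x^*\|\le\varepsilon$. Then on some function in the family its number of calls is at least*
$$c\,\frac{\varepsilon^{-(\lceil n/2\rceil-3)}}{\log(1/\varepsilon)}.$$

*Proof.* Identify $Z$ isometrically with $\mathbb R^m$. By Lemma 4.2, the restriction of $D_zG(0,x^*)$ to $Z$ has a linear left inverse $A:E_p\to Z$ with $\|A\|\le7\rho$.

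The map $z\mapsto A(G(z,x^*)-\bar x_p)$ has derivative $I$ at zero. Compose its local inverse with $x\mapsto A(x-\bar x_p)$. This gives a smooth map $\Lambda$, defined near $\bar x_p$ in $E_p$, with

$$\Lambda(G(z,x^*))=z\ \text{ for small }z\in Z,\qquad\|D\Lambda\|\le8\rho.\tag{14}$$

Fix $R>0$ such that $B(\bar x_p,R)\subset S_p$ and $\Lambda$ is defined near $B(\bar x_p,R)\cap E_p$. Let $x'$ and $x''$ denote the orthogonal projections of $x$ on $E_p$ and $Z$. For each $T$ as in Lemma 4.3, put

$$f_T(x)=f_0(x)-\frac{t^2}{\rho}\,\chi\!\Big(\frac{x-\bar x_p}R\Big)\,\varphi\Big(\frac{\Lambda(x')}t,\frac{\rho x''}t\Big).$$

Below, $C$ may depend on $n,\rho,R$, but not on $t,T,\varepsilon$.

The arguments of $\varphi$ have first derivatives $O(\rho)/t$. So the perturbation has gradient at most $Ct$ and Hessian at most $O(\rho)+Ct$. We fix $\rho$ first and then a sufficiently small $t>0$, independently of $T$ and $\varepsilon$. Then $f_T\in\mathcal F_\eta$, and its minimizer is $x^*$. Its gradient is $x-c_k$ on $S_k$ for $k\ne p$, and

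$$\nabla f_T(x)=x-c_p-t\,\tilde T(\Lambda(x)/t)\qquad\text{on }E_p\cap B(\bar x_p,R/2).\tag{15}$$

*Fixed points give terminating weights.* By Brouwer's theorem, $\tilde T$ has a fixed point $a\in[0,1]^m$. Take the model run with $z=ta$ and $\beta=\mathcal B(\hat c,x^*)$. Since $t$ is small, $x_k\in S_k$ for $k<n$, and $x_p\in B(\bar x_p,R/2)$.

By (14) and (15), $\nabla f_T(x_p)=x_p-c_p-z$. So this is a true run of $f_T$. Its last line contains $x^*$, whence $x_n=x^*$. Lemma 4.2 gives $\beta_0=\bar\beta_0$, and (P) proves assertion 1.

*Accurate parameters give approximate fixed points.* Take any run of $f_T$ with $\|x_n-x^*\|\le\varepsilon$. Since $t$ and $\varepsilon$ are small, Lemma 4.1 gives $x_k\in S_k$ for $k<n$, and $x_p\in B(\bar x_p,R/2)$. The gradients before step $p$ lie in $E_p$, so $x_p\in E_p$.

By (15), the run is the model run with

$$z=ta,\qquad a=\tilde T(\Lambda(x_p)/t)\in[0,1]^m.$$

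Its last line contains $x_n$. So $x_p=G(z,x_n)$ by Lemma 3.2, and (14) gives $\|\Lambda(x_p)-z\|\le C\varepsilon$. Consequently

$$\|T(a)-a\|\le C\varepsilon+\|\tilde T(z/t)-\tilde T(\Lambda(x_p)/t)\|\le C\varepsilon/t.\tag{16}$$

The point $x_p$ is computed from the parameters and $c_1,\dots,c_p$ alone. Computing $a$ then takes boundedly many values of $T$.

*Counting calls.* An evaluation of $f_T$ and its gradient takes boundedly many values of $T$. On any line, the minimizer of $f_T$ is within a bounded distance of the known minimizer of $f_0$. With $O(\log(1/\varepsilon))$ gradient evaluations, bisection confines it to a segment on which the arguments of $\varphi$ vary by at most $\varepsilon$ inside $B(\bar x_p,R)$. By Lemma 4.4, another $O(\log(1/\varepsilon))$ values of $T$ determine $f_T$ on that segment, and hence the exact minimizer.

A procedure making $Q$ calls therefore achieves (16) with $O((Q+1)\log(1/\varepsilon))$ values of $T$. Since $t$ is fixed and $m-1=\lceil n/2\rceil-3$, Lemma 4.3 proves assertion 2. □

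The exponent has the right order in $n$.

**Theorem 4.6.** *Fix $n\ge2$. For $f\in\mathcal F_\eta$ with $\|g_0\|\le1$ and $0<\varepsilon<1$, a deterministic procedure with $O(\varepsilon^{-(n-1)})$ calls finds real parameters for which $\|x_n-x^*\|$ is within $\varepsilon$ of its infimum over all runs.*

*Proof.* The unit directions of a run satisfy

$$u_k=-\cos\phi_k\,\frac{g_k}{\|g_k\|}+\sin\phi_k\,u_{k-1},\qquad\tan\phi_k=\frac{\beta_{k-1}\|d_{k-1}\|}{\|g_k\|}.$$

Try all $(\phi_1,\dots,\phi_{n-1})$ on a grid of mesh $h$ in $(-\pi/2,\pi/2)^{n-1}$, and keep the best run.

Compare an arbitrary run with a grid run $(x_k',u_k')$ whose angles differ by at most $h$. Put $\Delta_k=\|x_k-x_k'\|+\|g_k\|\|u_k-u_k'\|$, so that $\Delta_0=0$. Here $C$ depends only on $n$. Descent and strong convexity give

$$\|g_{k+1}\|+\|x_{k+1}-x_k\|\le C\|g_k\|,\qquad \|g_k\|\le C.$$

The point $w=x_k'+\|x_{k+1}-x_k\|u_k'$ is within $C\Delta_k$ of $x_{k+1}$. Since $g_{k+1}^Tu_k=0$, we get $|\nabla f(w)^Tu_k'|\le C\Delta_k$. Strong convexity then gives $\|x_{k+1}'-x_{k+1}\|\le C\Delta_k$.

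The normalized gradients differ by at most $2\|g_{k+1}-g_{k+1}'\|/\|g_{k+1}\|$. Hence $\Delta_{k+1}\le C(\Delta_k+h)$, and $\|x_n'-x_n\|\le Ch$. If either run stops early, the same estimate up to that step, together with descent, gives $\|x_n'-x^*\|\le Ch$. Take $h=\varepsilon/C$. □

## 5. The convergence rate with additional steps

Theorem 4.5 concerns exactly $n$ steps. Its functions are spherical near $x^*$, so they are easy to minimize in $n+1$ steps. For Algorithm 1 we now prove a lower bound for any number of steps. We construct a function on which every choice of weights is slow, and then hide a shortcut in a small ball. Hiding a local perturbation is a standard device in oracle complexity [16].

**Theorem 5.1.** *Let $n\ge4$ and $0<\eta\le1/21$. There are $c,\rho\in(0,1)$ with the following property. Let $N\ge1$ and $Q\ge0$, and let a possibly randomized procedure make at most $Q$ calls and return weights for $N$ steps of Algorithm 1. Then there is $f\in\mathcal F_\eta$, with $\|g_0\|=1$, on which suitable weights give $x_n=x^*$, while with probability at least $1/2$ the returned weights give*

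$$\|x_N-x^*\|\ge c\,(Q+1)^{-1/(n-3)}\rho^{2N}.\tag{17}$$

*Proof.* *Step 1: the first $K=n-1$ steps.* Use Section 3 with $\nu_k=e_{k+1}$ and $\hat c=c$. Complete each model run by letting $x_K$ be the projection of $c_{K-1}$ on $\ell_{K-1}$, with $g_K=x_K-c_{K-1}$. Then $g_K$ is an orthogonal projection of $g_{K-1}$. So $g_K^Tg_{K-1}=\|g_K\|^2$, and the restart test holds at $x_K$. For the reference run, (6) gives

$$g_K=\rho^K(e_{n-2}+O(\rho)).\tag{18}$$

When $\gamma=0$, all weights give the reference run, by (7). The model run with parameters (4) is continuous in $\gamma$ and in the weights, which range over a compact set. We may therefore fix $\gamma>0$ so small that, for *all* weights, $\|g_k\|=\rho^k(1+O(\rho))$ for $k<K$, no restart occurs before $x_K$, and (18) holds.

For the reference run, $x_K=\bar q_K$ with $\tau_K=\|\bar g_{K-1}\|^2/\|\bar d_{K-1}\|^2\in(0,1)$. By (6) and (9), $\tau_{K-1}=2+O(\rho)$. So Lemma 3.2 applies, by (10). It gives $\beta=\mathcal B(c,x_K(\beta))$ near $\bar\beta$, and hence

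$$\|x_K(\beta)-x_K(\beta')\|\ge c'\|\beta-\beta'\|\tag{19}$$

there, for some $c'>0$. By (P), the weights can vary the $n-3$ parameters $\beta_1,\dots,\beta_{K-2}$ over a fixed cube.

*Step 2: all weights are slow.* Let $0<h\le\rho^{K+2}$ and $h_j=\rho^{4j}h$. Let $(b_j)$ be the sequence of period three starting with $b_0=e_{n-2}$, $b_1=e_{n-1}$, $b_2=e_n$. After $a_0=c_{K-1}$, append the centres

$$a_{2j+1}=a_{2j}+h_jb_{j+1},\qquad a_{2j+2}=a_{2j+1}+\rho h_jb_{j+2}\qquad(0\le j\le N),$$

with radii $h_j/\sqrt\rho$ and $\sqrt\rho\,h_j$ respectively. Lemma 3.1, with $\zeta=O(\sqrt\rho)$, gives a function $f_0$ whose minimizer satisfies $\|x^*-a_0\|\le2h$. The runs of Step 1 are true runs of $f_0$.

Say that an iterate $x$, with gradient $g$, is in *state $j$* if it lies in the shell of $a_{2j}$, a restart occurs at $x$, and $u=-g/\|g\|$ satisfies

$$\|g\|\ge\frac{h_j}{2\rho^2},\qquad|u^Tb_{j+1}|\le\sqrt\rho,\qquad|u^Tb_{j+2}|\le\tfrac12.$$

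By (18), $x_K$ is in state $0$. We follow three steps from state $j\le N$. Each projection below lies in the shell of the centre being projected, so it is the exact line minimizer.

The first line passes through $a_{2j}$. Projecting $a_{2j+1}$ on it gives the gradient

$$g'=-h_jw,\qquad w=b_{j+1}-(u^Tb_{j+1})u,\qquad\|w\|=1+O(\rho).$$

Since $g'\perp g$, there is no restart. All weights give the direction $d'=-g'+O(\rho^2h_j)$.

The second line passes within $O(\rho^2h_j)$ of $a_{2j+1}$. Projecting $a_{2j+2}$ on it gives

$$g''=-\rho h_j(b_{j+2}+O(\sqrt\rho)).$$

Moreover $g''^Tg'=g''^T(g'+d')=O(\rho)\|g''\|^2$. Again there is no restart. All weights give $d''=-g''+\beta d'$ with $\beta=\rho^2(1+O(\sqrt\rho))$.

On the third line, project $a_{2j+2}$ again. The new gradient $g'''$ is the component of $g''=\beta d'-d''$ orthogonal to $d''$. The cosine of the angle between $d'$ and $d''$ is $O(\rho)$, so

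$$g'''=\beta h_j(w+O(\rho)),\qquad g'''^Tg''=\|g'''\|^2.$$

A restart occurs. We have $|w^Tb_{j+2}|\le\sqrt\rho/2$ and $|w^Tb_{j+3}|\le\sqrt\rho$. So this iterate is in state $j+1$.

The three gradient norms are at least half of $h_j$, $\rho h_j$ and $\rho^2h_j$. Thus every run of Algorithm 1 on $f_0$ satisfies

$$2\|x_k-x^*\|\ge\|g_k\|\ge h\rho^{2k}\qquad(k\le N).\tag{20}$$

*Step 3: the shortcut.* Put $R=h/\sqrt\rho$. By (19), there are at least $c''h^{-(n-3)}$ attainable values $\xi$ of $x_K$ whose balls $B(\xi,R)$ are disjoint. The constant $c''>0$ does not depend on $h$ or $N$.

By (18), these balls lie in the shell of $a_0$, in the region $\rho^K/2<r(x)<2\rho^K$. They contain no iterate from Steps 1 and 2 other than $x_K$. Define

$$f_\xi(x)=f_0(x)-\chi\Big(\frac{x-\xi}R\Big)(x^*-a_0)^T(x-\xi).$$

The Hessian changes by $O(\sqrt\rho)$, so $f_\xi\in\mathcal F_\eta$. Its minimizer is $x^*$, and $\nabla f_\xi(x)=x-x^*$ on $B(\xi,R/2)$.

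Use on $f_\xi$ the weights that led to $\xi$. The iterate $x_K$ is now the projection of $x^*$ on the same line, and it lies within $2h$ of $\xi$. The gradient $g_K$ changes by at most $2h$, so $g_K^Tg_{K-1}=(1+O(\rho))\|g_K\|^2$. A restart occurs, and the next line passes through $x^*$. Hence $x_n=x^*$.

*Step 4: counting calls.* Choose $h=2c(Q+1)^{-1/(n-3)}$, with $c$ so small that $h\le\rho^{K+2}$ and there are at least $2(Q+1)$ balls.

Apply the procedure to $f_0$. Mark every ball that contains an evaluation point, a returned line minimizer, or the iterate $x_K$ produced by the returned weights. At most $Q+1$ balls are marked. So some ball $B(\xi,R)$ is unmarked with probability at least $1/2$.

A line minimizer of $f_0$ outside this ball is also the line minimizer of $f_\xi$, by convexity. Therefore, when the ball is unmarked, the procedure receives the same answers on $f_\xi$, and its weights produce the same run. Now (20) gives (17). □

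In particular, suppose that $Q\le\varepsilon^{-(n-3)/2}$. A rule that guarantees error at most $\varepsilon$ on these functions must take $N=\Omega(\log(1/\varepsilon))$ steps. Steepest descent already achieves this order, whereas the best weights need $n$ steps for every $\varepsilon$.

## 6. Conclusions

With exact line searches, the weights in the DY-CD-HS combination can decide whether the method terminates in $n$ steps, even when the Hessian is almost the identity. For $n\ge7$, finding parameters that nearly achieve this is at least as hard as approximating a Brouwer fixed point in $\lceil n/2\rceil-2$ variables. Allowing arbitrary real parameters does not remove the difficulty, and among deterministic procedures a grid search is optimal up to a constant factor in the exponent. For the restarted hybrid method, additional steps improve the worst-case error only at a linear rate.

These are worst-case results, and their constants depend on $n$ and $\eta$. They leave open the cost of choosing unrestricted real parameters for more than $n$ steps, and the cost when inexact step lengths may be chosen together with the weights.

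## References

[1] N. Agarwal, S. Goel and C. Zhang, Acceleration via fractal learning rate schedules. arXiv:2103.01338 (2021).

[2] N. Andrei, Another hybrid conjugate gradient algorithm for unconstrained optimization. *Numer. Algorithms* **47** (2008) 143–156.

[3] W.R. Boland, E.R. Kamgnia and J.S. Kowalik, A conjugate-gradient optimization method invariant to nonlinear scaling. *J. Optim. Theory Appl.* **27** (1979) 221–230.

[4] X. Chen and X. Deng, Matching algorithmic bounds for finding a Brouwer fixed point. *J. ACM* **55** (2008) Article 13.

[5] H. Crowder and P. Wolfe, Linear convergence of the conjugate gradient method. *IBM J. Res. Dev.* **16** (1972) 431–433.

[6] Y.H. Dai and L.Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods. *Appl. Math. Optim.* **43** (2001) 87–101.

[7] Y.H. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.* **10** (1999) 177–182.

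[8] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023).

[9] S.S. Djordjević, New hybrid conjugate gradient method as a convex combination of LS and CD methods. *Filomat* **31** (2017) 1813–1825.

[10] R. Fletcher, *Practical Methods of Optimization*, 2nd edition. Wiley (1987).

[11] A. Hallal, M. Belloufi and B. Sellami, An efficient new hybrid CG-method as convex combination of DY and CD and HS algorithms. *RAIRO-Oper. Res.* **56** (2022) 4047–4056.

[12] M.R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems. *J. Res. Natl. Bur. Stand.* **49** (1952) 409–436.

[13] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* **5** (1989) 379–416.

[14] L. Lukšan, Conjugate gradient algorithms for conic functions. *Apl. Mat.* **31** (1986) 427–440.

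[15] L. Mudrik, I. Kaminer and P.P. Khargonekar, First-order optimization as minimum-time control. arXiv:2608.13915 (2026).

[16] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley (1983).

[17] M.J.D. Powell, Some convergence properties of the conjugate gradient method. *Math. Program.* **11** (1976) 42–49.

[18] M.J.D. Powell, Restart procedures for the conjugate gradient method. *Math. Program.* **12** (1977) 241–254.

[19] H. Whitney, Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* **36** (1934) 63–89.
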